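\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsthm,amsmath,amssymb,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\tS}{\tilde{\boldsymbol{\Sigma}}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Regularized Tyler's Scatter Estimator for Arbitrary Distributions:
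Sample Complexity, Optimality, and Out-of-Sample Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized Tyler's estimator with penalty weight $\alpha_0$ exists once
the number $N$ of $K$-dimensional samples in general position exceeds
$\tau=K/(1+\alpha_0)$. This paper determines how many samples make it
accurate, with no assumption on their distribution. We show that sampling
acts like a small change of the regularization parameter: once $N$ is about
$2\tau\log\tau/\epsilon^2$, the estimator lies, in the Loewner order, between
the two population solutions obtained by multiplying $1+\alpha_0$ by
$1\pm\epsilon$. The bound involves no moment or condition number, it depends
on $K$ only through $\tau$, and no estimator can improve the constant $2$.
Similar bounds hold along the whole regularization path, with adversarial
outliers, and under early stopping. We then study how the estimating equation
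holds on new data. In every fixed direction, the moments of the normalized
out-of-sample variance are at most those of a Beta distribution that depends
only on $N$ and $\tau$. This inequality also covers Tyler's original
estimator, for which it cannot be improved in dimension two.
\end{abstract}

\section{Introduction}

Many procedures in signal processing and finance start from an estimate of a
covariance matrix, and the available data are often heavy-tailed and few.
Tyler's estimator \cite{tyler} deals with the tails by using only the
directions of the samples. To deal with the shortage of samples, it is shrunk
towards a target matrix \cite{abramovich,chen,wiesel}.

Sun, Babu and Palomar \cite{sun} showed that the shrinkage estimator with
weight $\alpha_0>0$ exists if and only if every proper subspace $S$ contains
less than a fraction $(1+\alpha_0)\dim(S)/K$ of the samples; see also
\cite{pascal,ollila,duembgen,yi}. For continuous distributions this reads
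$N>\tau$, where
\[
\tau=\frac{K}{1+\alpha_0}.
\]
As far as existence is concerned, regularization thus replaces the dimension
by $\tau$. It is natural to ask whether it does the same for accuracy, and
whether the answer is as free of modeling assumptions as the condition of
\cite{sun}.

The high-dimensional results on accuracy rely on a model. The shrinkage
estimator was analyzed for elliptical samples in \cite{couillet,goes}, and
under concentration assumptions in \cite{louart,romanov}. For $\alpha_0=0$ and
elliptical samples, Franks and Moitra \cite{franks} and Lau and Ramachandran
\cite{lau} established the sample complexity $K/\epsilon^2$, the former up to
logarithmic factors. Tyler's estimator is called distribution-free, but this
refers to the elliptical family. For general distributions there is an
asymptotic theory in fixed dimension \cite{dps}, and a uniform law of large
numbers \cite{dkt} that requires of order $K^4/\epsilon^2$ samples to control
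the estimating equation to relative error $\epsilon$.

In this paper we show that, for every distribution, the estimator behaves
like an order statistic at level $1/\tau$. A sample quantile has two
distribution-free properties. It lies between population quantiles at nearby
levels, and the probability mass beyond it has a Beta law \cite{wilks}. We
prove a matrix counterpart of each.

First, the estimator lies between the population solutions at levels
$(1\pm\epsilon)/\tau$ with probability $1-\delta$ as soon as
\[
N\geq(2+3\epsilon)\frac{\tau}{\epsilon^2}\log\frac{32\tau}{\delta},
\]
which can be far below $K$. No estimator achieves this with a constant smaller
than $2$. The result also yields finite-sample confidence bands for the entire
population path.

Second, we bound the estimating equation on new data by the moments of the law
$\mathrm{Beta}(N/\tau+1,N-N/\tau)$. In a fixed direction, of order
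$\tau/\epsilon^2$ samples therefore exclude an overshoot by a factor
$1+\epsilon$. A uniform law of large numbers cannot give this: for $\tau=K$
such a law fails, even in one fixed direction, until $N$ is of order $K^2$.

Several ingredients come from earlier work. Order-preserving maps are the
subject of nonlinear Perron--Frobenius theory \cite{lemmens}. They were used
for uniqueness in \cite{chen,sun}, and related stability properties were used
for concentration in \cite{louart,romanov}. The part of our first result that
concerns existence alone is a form of Karger's sampling theorem for matroids
\cite{karger}. Comparing optima with and without fresh samples is a
leave-one-out idea, as in \cite{forster,mourtada}, and the optimal values that
we compare are capacities in the sense of Gurvits \cite{gurvits}. Beta bounds
are also known for scenario programs \cite{campi}, where they depend on the
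number of decision variables. That number is of order $K^2$ here, and it does
not appear in our bound.

Section II introduces the regularization path. Section III contains the
results on accuracy, optimality and out-of-sample error. Computation and
parameter tuning are treated in Section IV, examples are given in Section V,
and Section VI concludes.

\subsection*{Notation}

$\mathbb{S}_{++}^K$ is the set of positive definite $K\times K$ matrices,
$\preceq$ is the Loewner order, and $\|\cdot\|$ is the spectral norm. The
coordinate vectors are $\be_1,\ldots,\be_K$. A distribution is any probability
measure on $\mathbb{R}^K\setminus\{\mathbf{0}\}$. The population is denoted by
$P$ and the empirical distribution by $P_N$.

\section{Regularized Covariance Matrix Estimation}

For a distribution $Q$ and $\bS\succ\mathbf{0}$, define
\[
\bM_Q(\bS)=E_Q\left[\frac{\bx\bx^T}{\bx^T\bS^{-1}\bx}\right].
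\]
The integrand is at most $\bS$. Hence $\bM_Q(\bS)\preceq\bS$, and $\bM_Q$ is
continuous. It also preserves the order and satisfies
$\bM_Q(c\bS)=c\bM_Q(\bS)$ for $c>0$.

Given a target $\bT\succ\mathbf{0}$ and $\alpha_0>0$, the estimator of
\cite{sun} solves $(1+\alpha_0)\bS=K\bM_{P_N}(\bS)+\alpha_0\bT$. Up to scale it
is also the estimator of \cite{wiesel}, as shown in \cite{sun}. We fix the
scale by multiplying the solution by $K/\alpha_0$. The equation becomes the
case $Q=P_N$ of
\begin{equation}
\nu\bS=\bT+\bM_Q(\bS),\qquad \nu=\frac{1+\alpha_0}{K}=\frac1\tau.
\label{eq:fixed}
\end{equation}
We call $\nu$ the \emph{level}. Tyler's original equation corresponds to
$\bT=\mathbf{0}$ and $\nu=1/K$. Unless stated otherwise, $\bT\succ\mathbf{0}$ is
fixed.

A matrix $\bS\succ\mathbf{0}$ is a \emph{subsolution} if
$\nu\bS\preceq\bT+\bM_Q(\bS)$, and a \emph{supersolution} if the reverse
inequality holds. For empirical distributions, the existence and uniqueness
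statements below are those of \cite{sun}. We include a proof because we need
arbitrary $Q$.

\begin{lem}\label{lem:compare}
For any distribution $Q$ and any $\nu>0$:

(i) every subsolution is below every supersolution;

(ii) if there is a supersolution, then (\ref{eq:fixed}) has exactly one
solution in $\mathbb{S}_{++}^K$;

(iii) a solution exists if and only if $Q(S)<\nu\dim(S)$ for every nonzero
subspace $S\subseteq\mathbb{R}^K$.
\end{lem}
\begin{IEEEproof}
(i) Let $\bS_1$ be a subsolution, $\bS_2$ a supersolution, and $c$ the least
number with $\bS_1\preceq c\bS_2$. If $c>1$, then
\[
\nu\bS_1\preceq\bT+c\bM_Q(\bS_2)\preceq c\nu\bS_2-(c-1)\bT\prec c\nu\bS_2,
\]
which contradicts minimality.

(ii) The iterates of $\bS\mapsto(\bT+\bM_Q(\bS))/\nu$ started at $\bT/\nu$ are
increasing subsolutions. They are bounded by (i), so they converge to a
solution. Uniqueness follows from (i).

(iii) Let $\bS$ be a solution. Multiply (\ref{eq:fixed}) on both sides by
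$\bS^{-1/2}$ and take the trace against the orthogonal projector onto
$\bS^{-1/2}S$. This gives $\nu\dim(S)>Q(S)$.

For the converse, note that $\bT/(\nu-1)$ is a supersolution when $\nu>1$.
Moreover, if $\bS$ is a solution at level $\nu$, then $2\bS$ is a supersolution
at all larger and at some smaller levels. The levels that admit a solution
therefore form an interval $(\nu_0,\infty)$, with $\nu_0\geq1/K$. As
$\nu\downarrow\nu_0$, the inverse $\bS^{-1}$ of the solution decreases, by (i),
to a matrix $\bO$. There is no solution at $\nu_0$, so $S=\ker\bO$ has
dimension $d\geq1$.

Let $\bO_\nu$ be the part of the spectral decomposition of $\bS^{-1}$ that
belongs to its $d$ smallest eigenvalues. Then $\bO_\nu\to\mathbf{0}$, and
(\ref{eq:fixed}) gives
\[
\nu d=\Tr(\bO_\nu\bT)+E_Q\left[\frac{\bx^T\bO_\nu\bx}{\bx^T\bS^{-1}\bx}\right].
\]
The ratio is at most one and tends to zero for $\bx\notin S$. Thus
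$\nu_0d\leq Q(S)$, and the condition fails for all $\nu\leq\nu_0$.
\end{IEEEproof}

We write $\bS_Q(\nu)$ for the solution. If there is none, in particular if
$\nu\leq0$, we set $\bS_Q(\nu)=\infty$, regarded as the largest element in the
order. A subsolution at level $\nu$ is then always below $\bS_Q(\nu)$, and a
supersolution is above it. In particular, the \emph{regularization path}
$\nu\mapsto\bS_Q(\nu)$ is nonincreasing. The estimator is
$\hS(\nu)=\bS_{P_N}(\nu)$, and the quantity that it estimates is $\bS_P(\nu)$.

\section{Accuracy for Arbitrary Distributions}

The population path can be arbitrarily steep; see Example~\ref{ex:axes}. For
this reason no bound on the relative error of $\hS(\nu)$ holds for all $P$. The
same is true of quantiles, and we use the same remedy, which is to measure the
error in the level.

\subsection{Sample Complexity}

The next lemma reduces the problem to evaluating $\bM_{P_N}$ at a single
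matrix that does not depend on the data.

\begin{lem}\label{lem:shift}
Let $\bS=\bS_P(\nu)$ be finite, let $Q$ be any distribution, and put
\[
\mathbf{D}=\bS^{-1/2}\left(\bM_Q(\bS)-\bM_P(\bS)\right)\bS^{-1/2}.
\]
If $\mathbf{D}\preceq t\bI$, then $\bS_Q(\nu+t)\preceq\bS$. If
$\mathbf{D}\succeq-t\bI$, then $\bS\preceq\bS_Q(\nu-t)$.
\end{lem}
\begin{IEEEproof}
We have $\bT+\bM_Q(\bS)=\bS^{1/2}(\nu\bI+\mathbf{D})\bS^{1/2}$. For the
distribution $Q$, the matrix $\bS$ is therefore a supersolution at level
$\nu+t$ in the first case, and a subsolution at level $\nu-t$ in the second.
\end{IEEEproof}

We use the following matrix Bernstein inequality
\cite[Theorem 7.7.1]{tropp}, which goes back to \cite{minsker}. Let
$\mathbf{X}_i$ be independent symmetric matrices with mean zero, such that
$\|\mathbf{X}_i\|\leq\beta$ and $\sum_iE\mathbf{X}_i^2\preceq\mathbf{V}$. Put
$v=\|\mathbf{V}\|$. Then
\begin{equation}
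\Pr\Big\{\lambda_{\max}\Big(\sum_i\mathbf{X}_i\Big)\geq t\Big\}
\leq\frac{4\Tr(\mathbf{V})}{v}\,e^{-t^2/(2v+2\beta t/3)}.
\label{eq:bernstein}
\end{equation}
This is stated in \cite{tropp} for $t\geq\sqrt v+\beta/3$. For smaller $t>0$
the right side exceeds $4/e$, so it holds as well.

\begin{thm}\label{thm:band}
Draw $N$ independent samples from any distribution $P$, and let an adversary
replace at most $\gamma N$ of them by arbitrary nonzero vectors. Let $\hS$ be
the path of the resulting data. For $0<\nu\leq1$ and $t>0$, each of the two
inequalities
\begin{equation}
\hS(\nu+t+\gamma)\preceq\bS_P(\nu)\preceq\hS(\nu-t-\gamma)
\label{eq:band}
\end{equation}
fails with probability at most
\[
\frac{8}{\nu}\exp\left(-\frac{Nt^2}{2\nu+2t/3}\right).
\]
\end{thm}
\begin{IEEEproof}
Suppose first that $\bS=\bS_P(\nu)$ is finite. Let $\bu_i$ be the unit vector
along $\bS^{-1/2}\bx_i$, where $\bx_i$ is the $i$th sample before replacement,
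and let $\mathbf{R}=E[\bu_i\bu_i^T]$. Then $\Tr(\mathbf{R})=1$, and
(\ref{eq:fixed}) gives $\mathbf{R}\preceq\nu\bI$. The matrices
$\mathbf{X}_i=(\bu_i\bu_i^T-\mathbf{R})/N$ satisfy
\[
\|\mathbf{X}_i\|\leq\frac1N,\qquad
\sum_iE\mathbf{X}_i^2=\frac{\mathbf{R}-\mathbf{R}^2}{N}.
\]
Obtain $N\mathbf{V}$ from $\mathbf{R}$ by raising one largest eigenvalue to
$\nu$. Then $v=\nu/N$ and $\Tr(\mathbf{V})/v\leq(1+\nu)/\nu\leq2/\nu$. Apply
(\ref{eq:bernstein}) to $\mathbf{X}_i$ and to $-\mathbf{X}_i$.

The matrix $\mathbf{D}$ of Lemma~\ref{lem:shift} for the observed data equals
$\sum_i\mathbf{X}_i$ plus the difference of two matrices that lie between
$\mathbf{0}$ and $\gamma\bI$. This difference has norm at most $\gamma$, and
the lemma gives (\ref{eq:band}).

If $\bS_P(\nu)=\infty$, only the second inequality needs a proof, and we may
assume $t+\gamma<\nu$. By Lemma~\ref{lem:compare}, some subspace $S$ of
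dimension $d\geq1$ has $P(S)\geq\nu d$. By Chernoff's bound, at least a
fraction $(\nu-t)d$ of the original samples lie in $S$, except with
probability $e^{-Nt^2/(2\nu)}$. After replacement the fraction is at least
$(\nu-t-\gamma)d$, so $\hS(\nu-t-\gamma)=\infty$.
\end{IEEEproof}

\begin{cor}\label{cor:size}
Let $\gamma=0$, $\tau=1/\nu\geq2$, $0<\epsilon\leq1/2$ and $0<\delta<1$. If
\begin{equation}
N\geq(2+3\epsilon)\frac{\tau}{\epsilon^2}\log\frac{32\tau}{\delta},
\label{eq:size}
\end{equation}
then for every $P$, with probability at least $1-\delta$,
\begin{equation}
\bS_P((1+\epsilon)\nu)\preceq\hS(\nu)\preceq\bS_P((1-\epsilon)\nu).
\label{eq:accurate}
\end{equation}
If in addition $\nu\bS_P(\nu)\preceq\kappa\bT$ with $\kappa\epsilon<1$, then
(\ref{eq:accurate}) implies
\begin{equation}
\frac{\bS_P(\nu)}{1+\kappa\epsilon}\preceq\hS(\nu)
\preceq\frac{\bS_P(\nu)}{1-\kappa\epsilon}.
\label{eq:relative}
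\end{equation}
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:band} at the levels $(1\pm\epsilon)\nu$ with
$t=\epsilon\nu$. Each inequality in (\ref{eq:accurate}) fails with probability
at most $16\tau\exp(-N\epsilon^2\nu/(2+3\epsilon))\leq\delta/2$. For
$\bS=\bS_P(\nu)$ and $c=1/(1\pm\kappa\epsilon)$ we have
\[
\bT+\bM_P(c\bS)=c\nu\bS\pm c\kappa\epsilon\bT.
\]
With the upper sign, $c\bS$ is a subsolution at level $(1+\epsilon)\nu$. With
the lower sign, it is a supersolution at level $(1-\epsilon)\nu$. This proves
(\ref{eq:relative}).
\end{IEEEproof}

\begin{rem}
Existence of the estimator is part of the conclusion. If
$P(S)<(1-\epsilon)\nu\dim(S)$ for all nonzero $S$, the right side of
(\ref{eq:accurate}) is finite, and then so is $\hS(\nu)$. This includes
quantized and sparse data, which are not in general position.
\end{rem}

Since the paths are monotone, a bound on a grid of levels extends to all
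levels.

\begin{cor}\label{cor:uniform}
In the setting of Theorem~\ref{thm:band}, let $0<\delta<1$,
$\Lambda=\log(16N^2/\delta)$ and
\[
\eta(\nu)=\sqrt{\frac{2\nu\Lambda}{N}}+\frac{3\Lambda}{N}+\gamma.
\]
With probability at least $1-\delta$, for all $\nu\in(0,1]$ simultaneously,
\[
\hS(\nu+\eta(\nu))\preceq\bS_P(\nu)\preceq\hS(\nu-\eta(\nu)).
\]
\end{cor}
\begin{IEEEproof}
Use Theorem~\ref{thm:band} at $\nu_j=j/N$, $1\leq j\leq N$, with
$t_j=\sqrt{2\nu_j\Lambda/N}+2\Lambda/(3N)$. The total failure probability is at
most $\sum_j(16N/j)e^{-\Lambda}\leq\delta$. Let $\nu_{j-1}<\nu\leq\nu_j$. Since
$\Lambda\geq2$, we have $\nu_j+t_j+\gamma\leq\nu+\eta(\nu)$, and the lower
bound follows by monotonicity. For $j\geq2$ the upper bound follows from
$\nu_{j-1}-t_{j-1}-\gamma\geq\nu-\eta(\nu)$. For $j=1$ it holds because
$\nu-\eta(\nu)<0$.
\end{IEEEproof}

\subsection{Optimality}

The shrinkage estimator is the plug-in estimator of $\bS_P(\nu)$, and one could
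expect a more careful method to need fewer samples. To first order this is
impossible.

\begin{thm}\label{thm:lower}
Fix $0<c<2$. Let $\tau=1/\nu\to\infty$ and $\epsilon\to0$, with
$K\geq\tau/(1-4\epsilon)$ and
\[
N\leq c\,\frac{\tau\log\tau}{\epsilon^2}.
\]
For any sequence of possibly randomized estimators $\tS$, there are
distributions $P$ that have a density and a finite $\bS_P((1-\epsilon)\nu)$, and
for which
\[
\Pr\left\{\bS_P((1+\epsilon)\nu)\preceq\tS\preceq
\bS_P((1-\epsilon)\nu)\right\}\to0.
\]
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

The condition on $K$ is the same as $\alpha_0\geq4\epsilon/(1-4\epsilon)$. For
any $c>2$, Corollary~\ref{cor:size} shows that $c\tau\log\tau/\epsilon^2$
samples make the same probability tend to one for $\hS(\nu)$, uniformly in $P$.
The sample complexity is therefore $(2+o(1))\tau\log\tau/\epsilon^2$, and the
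regularized Tyler's estimator attains it.

\subsection{Out-of-Sample Error}

The estimator satisfies $\nu\hS=\bT+\bM_{P_N}(\hS)$. We now ask what remains of
this equation when $P_N$ is replaced by $P$. Where the population path is
steep, (\ref{eq:accurate}) does not answer the question. In this subsection we
allow any $\bT\succeq\mathbf{0}$, so Tyler's original estimator is included.

Put $n=\nu N$, which need not be an integer. The estimator is a global
minimizer of
\begin{equation}
\begin{aligned}
L(\bS)={}&n\log\det(\bS)+N\Tr(\bS^{-1}\bT)\\
&+\sum_i\log(\bx_i^T\bS^{-1}\bx_i),
\end{aligned}
\label{eq:cost}
\end{equation}
which is the cost function of \cite{sun} in our scaling. More generally, fix
$\Delta\geq0$ and let $\tS$ be any estimator such that
$L(\tS)\leq\inf L+\Delta$. For a fixed subspace $Y$ of dimension $k\geq1$,
define
\[
A=\max_{\by}\frac{\by^T\bM_P(\tS)\by}{\by^T\tS\by},\quad
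B=\max_{\by}\frac{\by^T(\bT+\bM_P(\tS))\by}{\by^T\tS\by},
\]
where $\by$ ranges over $Y\setminus\{\mathbf{0}\}$. If no such $\tS$ exists for
the given samples, set $A=B=0$. For the exact estimator, $B$ would equal $\nu$
if $P$ were replaced by $P_N$. Thus $B/\nu$ is the factor by which the training
data understate the variance of a new normalized sample, including the target
term.

\begin{thm}\label{thm:beta}
For $N$ independent samples from any distribution $P$, and every integer
$m\geq0$,
\begin{align}
E[A^m]&\leq e^{\Delta}\binom{m+k-1}{k-1}\prod_{l=1}^m\frac{n+l}{N+l},
\label{eq:A}\\
E[B^m]&\leq e^{\Delta}\binom{m+k}{k}\prod_{l=1}^m\frac{n+l}{N}.
\label{eq:B}
\end{align}
\end{thm}

For $k=1$, $\Delta=0$ and $n<N$, the right side of (\ref{eq:A}) is the $m$th
moment of $\mathrm{Beta}(n+1,N-n)$. When $n$ is an integer, this is the law of
the $(n+1)$th smallest of $N$ uniform variables.

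The proof compares optimal values for different data sets. For a finite list
$X$ of nonzero vectors, let $L_X$ be (\ref{eq:cost}) with the sum taken over
$X$. The coefficients $n$ and $N$ stay fixed, whatever the length of $X$. For
$\by\neq\mathbf{0}$ and an integer $l\geq0$, define
\[
C_l(X,\by)=\inf_{\bS\succ\mathbf{0}}e^{L_X(\bS)}(\by^T\bS\by)^l.
\]
The value $C_0(X)$ does not depend on $\by$. The following inequality holds
whether or not the infima are attained.

\begin{lem}\label{lem:capacity}
For $l\geq1$,
\begin{multline}
N\by^T\bT\by\,C_{l-1}(X,\by)
+\sum_i(\by^T\bx_i)^2C_{l-1}(X\setminus i,\by)\\
\leq(n+l)\,C_l(X,\by),
\label{eq:capacity}
\end{multline}
where $X\setminus i$ is the list without its $i$th entry.
\end{lem}
\begin{IEEEproof}
Denote the left side by $G$, and put
\begin{align*}
f(\bS)&=e^{L_X(\bS)}(\by^T\bS\by)^l,\\
g(\bS)&=\frac{1}{\by^T\bS\by}\Big(N\by^T\bT\by
+\sum_i\frac{(\by^T\bx_i)^2}{\bx_i^T\bS^{-1}\bx_i}\Big).
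\end{align*}
Evaluating every infimum in $G$ at the same matrix gives
$G\leq f(\bS)g(\bS)$ for all $\bS\succ\mathbf{0}$.

Fix $\bS$, and for $0<r\leq1$ define $\bS_r\succ\mathbf{0}$ by
\[
\bS_r^{-1}=\bS^{-1}-(1-r)\frac{\by\by^T}{\by^T\bS\by}.
\]
Then $\det(\bS_r)=\det(\bS)/r$ and $\by^T\bS_r\by=\by^T\bS\by/r$.
Consequently,
\[
r\frac{d}{dr}\log f(\bS_r)=g(\bS_r)-(n+l),
\]
and hence
\[
\frac{d}{dr}\left[r^{n+l}f(\bS_r)\right]
=r^{n+l-1}f(\bS_r)g(\bS_r)\geq r^{n+l-1}G.
\]
The bracket is nonnegative, so integration over $(0,1]$ gives
$f(\bS)\geq G/(n+l)$. Now take the infimum over $\bS$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beta}]
Fix $0\leq j\leq m$, and write $\Pi=\prod_{l=1}^m(n+l)$. Let $X$ consist of the
$N$ samples followed by $j$ further independent samples from $P$. Let $J$ range
over the ordered $j$-tuples of distinct indices of $X$. Their number is
$(N+1)\cdots(N+j)$. Define
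\begin{align*}
z_J(\by)&=\sqrt{C_0(X\setminus J)}\prod_{i\in J}\by^T\bx_i,\\
c(\by)&=\binom mj(N\by^T\bT\by)^{m-j}.
\end{align*}
Apply (\ref{eq:capacity}) $m$ times. Each step either deletes a sample or
contributes a factor $N\by^T\bT\by$. Keeping the terms with exactly $j$
deletions yields
\[
c(\by)\sum_Jz_J(\by)^2\leq\Pi\,C_m(X,\by).
\]

The vector $(z_J(\by))_J$ is a homogeneous polynomial of degree $j$ in
$\by\in Y$. Its values therefore span a subspace of dimension at most
$D_j=\binom{j+k-1}{k-1}$. Let $h_J$ be the diagonal entries of the orthogonal
projector onto this subspace. Then $\sum_Jh_J\leq D_j$, and the
Cauchy--Schwarz inequality gives $z_J^2\leq h_J\sum_{J'}z_{J'}^2$. Hence
\begin{equation}
c(\by)z_J(\by)^2\leq h_J\,\Pi\,C_m(X,\by)
\label{eq:leverage}
\end{equation}
for all $J$ and all nonzero $\by\in Y$. Permuting $X$ permutes the numbers
$h_J$, so they all have the same expectation, and
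\begin{equation}
E[h_J]\leq\frac{D_j}{(N+1)\cdots(N+j)}.
\label{eq:mean}
\end{equation}

Now let $J$ index the $j$ additional samples, and suppose that $\tS$ exists.
Then $C_0(X\setminus J)>0$, and evaluation at $\tS$ gives
\[
C_m(X,\by)\leq e^\Delta C_0(X\setminus J)(\by^T\tS\by)^m
\prod_{i\in J}\bx_i^T\tS^{-1}\bx_i.
\]
Substitute this in (\ref{eq:leverage}) and cancel $C_0(X\setminus J)$:
\[
\frac{c(\by)}{(\by^T\tS\by)^m}
\prod_{i\in J}\frac{(\by^T\bx_i)^2}{\bx_i^T\tS^{-1}\bx_i}
\leq e^\Delta\Pi\,h_J.
\]
Let $\by\in Y\setminus\{\mathbf{0}\}$ be any function of the first $N$ samples,
and put
\[
a=\frac{\by^T\bM_P(\tS)\by}{\by^T\tS\by},\qquad
b=\frac{\by^T\bT\by}{\by^T\tS\by}.
\]
Take the expectation first over the additional samples, and use
(\ref{eq:mean}). This gives
\[
E\left[\binom mj(Nb)^{m-j}a^j\right]
\leq\frac{e^\Delta\Pi D_j}{(N+1)\cdots(N+j)},
\]
where the expectation is restricted to the event that $\tS$ exists. For
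(\ref{eq:A}), take $j=m$ and let $\by$ attain $A$. For (\ref{eq:B}), let $\by$
attain $B=a+b$, divide by $N^{m-j}$, and sum over $j$, using
$\sum_{j=0}^mD_j=\binom{m+k}{k}$.
\end{IEEEproof}

\begin{cor}\label{cor:tail}
For $\epsilon>0$, let $p=2\exp\left(\Delta-\epsilon^2n/(2+2\epsilon)\right)$.
Then
\[
\Pr\{B\geq(1+\epsilon)\nu\}\leq\left(e+\frac{e\epsilon n}{k}\right)^kp.
\]
If $k=1$, then also $\Pr\{A\geq(1+\epsilon)\nu\}\leq p$.
\end{cor}
\begin{IEEEproof}
Use Markov's inequality with $m=\lfloor\epsilon n\rfloor$, together with
$\binom{m+k}{k}\leq(e+em/k)^k$ and
\[
\sum_{l=1}^m\log\frac{1+l/n}{1+\epsilon}
\leq\sum_{l=1}^m\frac{l/n-\epsilon}{1+\epsilon}
\leq\frac{\epsilon-\epsilon^2n}{2+2\epsilon}.
\]
\end{IEEEproof}

\begin{rem}
For the exact estimator and $\epsilon\leq1$, the inequality
$B\leq(1+\epsilon)\nu$ holds with probability $1-\delta$ once $N$ exceeds a
universal constant times
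\[
\frac{\tau}{\epsilon^2}\left(k\log\frac2\epsilon+\log\frac2\delta\right).
\]
For $Y=\mathbb{R}^K$ this gives $\bT+\bM_P(\hS)\preceq(1+\epsilon)\nu\hS$ from
about $\tau K/\epsilon^2$ samples. The uniform bound of \cite{dkt} needs
$K^4/\epsilon^2$ samples when $\tau=K$, but it is two-sided.
\end{rem}

\section{Algorithms}

\subsection{Early Stopping}

Algorithm~\ref{alg:mm} is the majorization-minimization iteration of
\cite{sun} in our scaling, started from a multiple of the target. Its
optimization error is also equivalent to a change of level.

\begin{algorithm}
\begin{enumerate}
\item Set $\bS_0=\bT/\nu$.
\item For $l=0,1,\ldots$, compute
\[
\bS_{l+1}=\frac1\nu\left(\bT+\frac1N\sum_{i=1}^N
\frac{\bx_i\bx_i^T}{\bx_i^T\bS_l^{-1}\bx_i}\right).
\]
\end{enumerate}
\caption{\label{alg:mm}Shrinkage iteration at level $\nu$}
\end{algorithm}

\begin{prop}
Let $t>0$ be such that $\hS(\nu+t)$ is finite, and let $\kappa\geq1$ satisfy
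$\nu\hS(\nu+t)\preceq\kappa\bT$. Then, for all $l\geq(1+\nu/t)\log\kappa$,
\[
\hS(\nu+t)\preceq\bS_l\preceq\hS(\nu).
\]
\end{prop}
\begin{IEEEproof}
The iterates are increasing subsolutions, which gives the upper bound. If
$\bS_l\succeq c\hS(\nu+t)$ with $c\leq1$, then
\[
\nu\bS_{l+1}\succeq\bT+c\bM_{P_N}(\hS(\nu+t))\succeq c(\nu+t)\hS(\nu+t).
\]
Starting from $1/\kappa$, the factor $c$ is thus multiplied by $1+t/\nu$ at
each step until it reaches one. Finally, $\log(1+t/\nu)\geq1/(1+\nu/t)$.
\end{IEEEproof}

With $t=\epsilon\nu$, the optimization error reaches the size of the sampling
error in (\ref{eq:accurate}) after $(1+1/\epsilon)\log\kappa$ steps. This is
true even if $\hS(\nu)$ does not exist and the iteration eventually diverges.

\subsection{Parameter Tuning}

Corollary~\ref{cor:uniform} holds for all levels at once. It therefore remains
valid when $\alpha_0\leq K-1$ is chosen from the same data, for instance by
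cross-validation. Its endpoints can be computed from the data. Applying an
order-preserving function to them gives a confidence interval for the
corresponding population quantity, such as an eigenvalue or the minimum
portfolio risk $(\mathbf{1}^T\bS_P(\nu)^{-1}\mathbf{1})^{-1}$.

The Loewner order also covers decisions that depend on the data. If
$\hat{\bw}$ minimizes $\bw^T\hS(\nu)\bw$ over any set $\mathcal{W}$ of
portfolios, then (\ref{eq:accurate}) implies
\[
\hat{\bw}^T\bS_P((1+\epsilon)\nu)\hat{\bw}
\leq\inf_{\bw\in\mathcal{W}}\bw^T\bS_P((1-\epsilon)\nu)\bw.
\]

\section{Examples}

The first example explains why the error has to be measured in the level.

\begin{example}\label{ex:axes}
Let $\bT=\bI$, and let $P$ put mass $p_j$ on $\be_j$. For $\nu>\max_jp_j$,
\begin{equation}
\bS_P(\nu)=\mathrm{diag}\left(\frac1{\nu-p_1},\ldots,\frac1{\nu-p_K}\right).
\label{eq:axes}
\end{equation}
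If $p_1$ is close to $\nu$, a change in $p_1$ that is too small to be detected
can change $\bS_P(\nu)$ by any factor.
\end{example}

The second example shows that (\ref{eq:A}) is sharp for every $m$.

\begin{example}
Consider Tyler's estimator with $K=2$ and $N=2n$, where $n\geq2$ is an integer.
Let $Y$ be spanned by $\be_2$. Let $\bx=(1,r)^T$ with $r=\exp(-H^U)$, where $U$
is uniform on $(0,1)$. We show in Appendix B that, as $H\to\infty$, $A$
converges almost surely to the $(n+1)$th smallest of $U_1,\ldots,U_N$. Since
$0\leq A\leq1$, both sides of (\ref{eq:A}) agree in the limit.
\end{example}

The last example shows that Theorem~\ref{thm:beta} is specific to minimizers
and near-minimizers of the cost.

\begin{example}
Let $K\log K\ll N\ll K^2$. Let $P$ put mass $1/K$ on $\be_1$ and, for each
$j\geq2$, mass $1/K-1/N$ on $\be_j$ and mass $1/N$ on $\be_1+\be_j$. After
seeing the data, choose a diagonal $\bS$ with $\Sigma_{11}=1$. Take
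$\Sigma_{jj}$ very small if $\be_1+\be_j$ was observed, and very large
otherwise.

After whitening by $\bS$, an observed vector $\be_1+\be_j$ points almost along
$\be_j$. With high probability,
\[
\left\|K\bS^{-1/2}\bM_{P_N}(\bS)\bS^{-1/2}-\bI\right\|=o(1),
\]
so $\bS$ nearly solves Tyler's equation. However, about $K/e$ of these vectors
are not observed, and all of those point almost along $\be_1$. Thus
$K\be_1^T\bM_P(\bS)\be_1$ is about $1+K^2/(eN)$, which tends to infinity.
Slightly smoothing the atoms gives a continuous distribution with the same
behavior. For that distribution, Corollary~\ref{cor:tail} shows that the exact
estimator has $KA\leq1+o(1)$ in the direction $\be_1$, with high probability.
\end{example}

\section{Conclusion}

For every distribution, about $2\tau\log\tau/\epsilon^2$ samples determine the
regularized scatter matrix up to a relative change $\epsilon$ in the level,
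where $\tau=K/(1+\alpha_0)$. The regularized Tyler's estimator attains this
sample size, and no estimator needs fewer samples to first order. In a fixed
direction, the out-of-sample variance obeys a sharp Beta moment bound, with or
without regularization.

The first result requires $\alpha_0>0$, and it concerns the population solution
rather than the bias caused by shrinkage. The second is one-sided, and using it
in all directions costs a factor $K$ in the sample size. We have not determined
whether that factor can be replaced by a logarithm for the exact estimator.

\section{Appendix}

\subsection{Proof for Theorem \ref{thm:lower}}

By a linear change of variables we may take $\bT=\bI$. Choose $1<b'<b<2$ with
$b^3c<2$, and put
\[
d=\left\lceil\frac{\tau}{1-4\epsilon}\right\rceil\leq K,\qquad
s=\frac{b\epsilon d}{\tau}.
\]
Then $d/\tau\to1$ and $s\to0$. Let $\sigma$ be uniform on $\{-1,1\}^d$, with
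average $\bar\sigma$. Let $Q_\sigma$ put mass
\[
p_j=\frac{1+s\sigma_j}{d(1+s\bar\sigma)}
\]
on $\be_j$ for $j\leq d$. Let $P_\sigma$ be the convolution of $Q_\sigma$ with
$\mathcal{N}(\mathbf{0},\xi^2\bI)$, where $\xi>0$ is chosen below and does not
depend on $\sigma$.

We first show that an accurate estimate determines $\sigma$. With probability
tending to one, $|\bar\sigma|\leq d^{-1/3}$. For such $\sigma$, uniformly in
$j$,
\begin{equation}
p_j-\frac1d=\frac{s(\sigma_j-\bar\sigma)}{d(1+s\bar\sigma)}
=(b+o(1))\sigma_j\epsilon\nu.
\label{eq:gap}
\end{equation}
Since $1/d\leq(1-4\epsilon)\nu$, eventually $p_j<(1-2\epsilon)\nu$. The
matrices $\bS_{Q_\sigma}((1\pm b'\epsilon)\nu)$ are then finite. At each of
them, $\bM_{P_\sigma}\to\bM_{Q_\sigma}$ as $\xi\to0$. There are finitely many
$\sigma$, so Lemma~\ref{lem:shift} gives a single $\xi>0$ for which
\begin{align*}
\bS_{Q_\sigma}((1+b'\epsilon)\nu)&\preceq\bS_{P_\sigma}((1+\epsilon)\nu),\\
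\bS_{P_\sigma}((1-\epsilon)\nu)&\preceq\bS_{Q_\sigma}((1-b'\epsilon)\nu).
\end{align*}
Suppose that $\tS$ satisfies the bounds of the theorem for $P_\sigma$. By
(\ref{eq:axes}),
\[
\left|\nu-1/\tilde\Sigma_{jj}-p_j\right|\leq b'\epsilon\nu.
\]
By (\ref{eq:gap}), the sign of $\nu-1/\tilde\Sigma_{jj}-1/d$ is then $\sigma_j$
for every $j\leq d$.

It remains to show that every method recovers $\sigma$ with probability
tending to zero. Let $\lambda=bc\tau\log\tau/(\epsilon^2d)$, and suppose that
we observe independent Poisson counts with means $\lambda(1+s\sigma_j)$,
$j\leq d$. Their sum has mean at least $(1-s)bc\tau\log\tau/\epsilon^2$, so it
is at least $N$ with probability tending to one. On this event, list each
$\be_j$ as often as its count indicates, take the first $N$ entries in a random
order, and add the Gaussian noise. The result is $N$ independent samples from
$P_\sigma$. It therefore suffices to consider the Poisson observations.

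Let $\pi_\pm$ and $\pi_0$ be the Poisson mass functions with means
$\lambda(1\pm s)$ and $\lambda$. We have
\begin{align*}
\log\frac{\pi_\pm(l)}{\pi_0(l)}&=l\log(1\pm s)\mp\lambda s\\
&\geq-s|l-\lambda|-\frac{ls^2}{2(1-s)}.
\end{align*}
Here $\lambda\to\infty$ and $\lambda s^2=(b^3c+o(1))\log d$. The set
$|l-\lambda|\leq2\sqrt\lambda$ has probability at least $3/4$ under $\pi_0$.
Hence the Bayes error for one sign is
\[
\theta=\frac12\sum_l\min\{\pi_+(l),\pi_-(l)\}\geq d^{-b^3c/2+o(1)}.
\]
The $d$ pairs formed by a sign and its count are independent. All signs are
therefore recovered with probability at most $(1-\theta)^d$, which tends to
zero because $b^3c<2$. The average success probability of $\tS$ over the
$\sigma$ with $|\bar\sigma|\leq d^{-1/3}$ thus tends to zero, and we take the
worst such $\sigma$.

\subsection{Sharpness of the Beta Bound}

Order the samples so that $U_1<\cdots<U_{2n}$. Then $r_{i+1}/r_i\to0$ as
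$H\to\infty$. Up to scale, write
\[
\hS=\begin{pmatrix}1&\mu\\ \mu&\mu^2+s^2\end{pmatrix},\qquad
z=\mu+\mathrm{i}s,\quad s>0.
\]
Tyler's equation is equivalent to $\sum_i\omega_i=0$, where
$\omega_i=(r_i-z)/(r_i-\bar z)$ has modulus one. Also,
\begin{equation}
A=E_r\left[\frac{r^2s^2}{|r-z|^2|z|^2}\right].
\label{eq:plane}
\end{equation}

From any sequence $H\to\infty$, extract a subsequence along which
$z/\bar z\to\zeta$, every $\omega_i$ converges, and every $r_i/|z|$ converges in
$[0,\infty]$. Suppose that $a$ of these ratios tend to infinity and $b$ tend to
zero. The corresponding $\omega_i$ tend to $1$ and to $\zeta$, respectively. At
most one index remains.

If one index remains, then $|a+b\zeta|=1$ with $a+b=2n-1\geq3$. This forces
$\zeta=-1$, and forces the remaining $\omega_i$ to tend to $\pm1$. But
$\zeta=-1$ means $z/|z|\to\mathrm{i}$, so this $\omega_i$ tends to
$(c-\mathrm{i})/(c+\mathrm{i})\neq\pm1$ for some $0<c<\infty$. Hence no index
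remains, and $a+b\zeta=0$. It follows that $a=b=n$, $|z|\sim s$ and
$r_n\gg s\gg r_{n+1}$.

The sums of the first $n$ and of the last $n$ numbers $\omega_i$ have equal
moduli. Equivalently,
\[
\sum_{i<j\leq n}|\omega_i-\omega_j|^2=\sum_{n<i<j}|\omega_i-\omega_j|^2.
\]
Since $|\omega_i-\omega_j|=2s|r_i-r_j|/(|r_i-z||r_j-z|)$, the two sides are
asymptotic to $4(n-1)s^2/r_n^2$ and $4(n-1)r_{n+1}^2/s^2$. Thus
$s^2\sim r_nr_{n+1}$, and $\log s\sim-H^{U_{n+1}}/2$. For a new sample, the
integrand in (\ref{eq:plane}) therefore tends to one if $U<U_{n+1}$, and to
zero if $U>U_{n+1}$. By bounded convergence, $A\to U_{n+1}$.

\end{document}
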